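# Project before you pack: single-pass kernel dictionaries beyond $1/\varepsilon^2$

Claude

*Autonomous unpublished manuscript*

## 1. How many points must a kernel dictionary keep?

A kernel method on $n$ samples works with the covariance operator $A=\sum_i\phi_i\phi_i^\top$. A dictionary keeps a few samples and builds from them an operator $\tilde A$ such that

$$(1-\varepsilon)A-\varepsilon\gamma I\preceq\tilde A\preceq(1+\varepsilon)A+\varepsilon\gamma I.\tag{1}$$

Let $d=\max\{1,d_{\rm eff}(\gamma)\}$, where $d_{\rm eff}$ is the effective dimension, and let $L=\log(4n/\delta)$. The SQUEAK algorithm of Calandriello, Lazaric and Valko [CLV17a] reads the data once. With probability $1-\delta$ it achieves (1) at all times with $m=O(dL/\varepsilon^2)$ points, spending $O(m^3)$ time per sample.

**Problem.** Later work on sparsification reduces the logarithm but keeps $d/\varepsilon^2$.

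- Offline, $O(d/\varepsilon^2)$ points suffice [BSS12, CNW16].
- For streams of explicit vectors or edges, the overhead is logarithmic in the dimension [KPPS17], or $\mathrm{poly}(\log\log n)$ for graphs [CWXZ25].
- Online row sampling also pays $1/\varepsilon^2$ [CMP16, GKP+26].

A standard route does better with several passes: choose Nyström points at regularization $\varepsilon^2\gamma$ [AM15, MM17], then reread the data and project it on them. Frequent Directions [GLPW16] needs one pass, but its sketch vectors mix all past samples, so they cannot be stored through the kernel trick.

**Solution.** We project each sample on the points already stored before discarding it, and we correct the resulting bias with a second sample. The algorithm, CREAK (Corrected REsidual sAmpling for Kernels), achieves (1) at all times in one pass, with $O(m^2)$ time per sample. When $\|A\|/\gamma\le n^{O(1)}$:

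- **It adapts to the whole spectrum.** It stores $O(d_{\rm eff}(\varepsilon^2\gamma)\log(e/\varepsilon)+dL^3)$ points. For every spectrum with $\|A\|\ge\gamma$, some dataset requires $\Omega(d_{\rm eff}(\varepsilon^2\gamma))$ points, even offline.
- **It has the optimal dependence on $\varepsilon$ for the usual spectra.** For eigenvalue decay $j^{-\beta}$, the factor $\varepsilon^{-2}$ becomes $\varepsilon^{-2/\beta}$. For exponential decay it becomes a power of $\log(1/\varepsilon)$.
- **It improves the worst case.** It never needs more than $O(d(\varepsilon^{-2}+L\varepsilon^{-4/3}))$ points.

We also give a deterministic distributed algorithm whose output has the optimal size for every spectrum.

Our dictionaries carry an $m\times m$ weight matrix, where SQUEAK's carry $m$ weights. This does not change the order of the space, since SQUEAK already uses an $m\times m$ Gram matrix. The change is necessary: with diagonal weights, $d/\varepsilon^2$ cannot be beaten in general (Proposition 1).

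## 2. Preliminaries: setting and kernels

The samples $x_1,\dots,x_n$ are fixed in advance and arrive in arbitrary order. Their features $\phi_i$ are accessible only through kernel evaluations $\phi_i^\top\phi_j$ between samples in memory. Arithmetic is exact. In the analysis we embed the span of the features in $\mathbb R^n$ and ignore zero features. Write

$$\Phi_t=[\phi_1,\dots,\phi_t],\qquad K_t=\Phi_t^\top\Phi_t,\qquad A_t=\Phi_t\Phi_t^\top .$$

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, $\|\cdot\|$ is the operator norm, and $\lesssim$ hides an absolute constant. Throughout, $\gamma>0$ and $\varepsilon,\delta\in(0,1)$, so $L>1$.

## 3. Preliminaries: matrix concentration

We use two results from [Tro12].

**Lieb's inequality.** For a fixed symmetric $M$ and a random symmetric $Y$,
$$\mathbb E\operatorname{tr}e^{M+Y}\le\operatorname{tr}\exp(M+\log\mathbb Ee^Y).$$

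**Matrix Bernstein.** Let $Z_i$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\|Z_i\|\le B$, and that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $\sigma^2$. Then $\mathbb P(\|\sum Z_i\|\ge x)\le2n\exp\big(-\frac{x^2/2}{\sigma^2+Bx/3}\big)$. In particular, with probability at least $1-e^{-4L}$,

$$\Big\|\sum Z_i\Big\|\lesssim\sigma\sqrt L+BL.\tag{2}$$

## 4. Reconstruction guarantees

**Definition 1.** A *dictionary* at time $t$ is a set $\mathcal I\subseteq[t]$ together with a symmetric matrix $W$ supported on $\mathcal I\times\mathcal I$. It represents $\tilde A=\Phi_tW\Phi_t^\top$. Equivalently, $\tilde A$ is any symmetric operator with range in $\operatorname{span}\{\phi_i:i\in\mathcal I\}$. The dictionary is *$\varepsilon$-accurate* if

$$\|N_t(\tilde A-A_t)N_t\|\le\varepsilon,\qquad N_t=(A_t+\gamma I)^{-1/2}.$$

This is condition (1). The norm equals the quantity $\|P_t-\tilde P_t\|$ of [CLV17a], with $W$ in place of the diagonal matrix $S_tS_t^\top$.

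An accurate $\tilde A$ satisfies $\tilde A\succeq-\varepsilon\gamma I$. If a positive semidefinite output is wanted, its positive part is therefore $2\varepsilon$-accurate and uses the same points.

**Lemma 1.** If $\|\Phi_t-H\|^2\le\theta^2\gamma$, then $\|N_t(HH^\top-A_t)N_t\|\le2\theta+\theta^2$.

*Proof.* With $R=\Phi_t-H$ we have $HH^\top-A_t=RR^\top-R\Phi_t^\top-\Phi_tR^\top$. Now use $\|N_t\Phi_t\|\le1$ and $\|N_tR\|\le\theta$. ∎

## 5. Effective dimension and volume dimension

**Definition 2.** For $\mu>0$, let

$$d_{\rm eff}(\mu)_t=\operatorname{tr}\big(K_t(K_t+\mu I)^{-1}\big),\qquad d_{\rm vol}(\mu)_t=\inf_{s\ge1}\frac1s\log\det\Big(I+\frac{e^s}{\mu}K_t\Big).$$

Both are nondecreasing in $t$ and nonincreasing in $\mu$. We omit the subscript when $t=n$.

**Lemma 2.** Let $a\ge1$.

1. $d_{\rm eff}(\mu)\le d_{\rm vol}(\mu)\le\operatorname{rank}K$, and $d_{\rm vol}(\mu/a)\le a\,d_{\rm vol}(\mu)$.
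2. $d_{\rm vol}(\gamma/a)\le\big(1+\log(1+\|K\|/\gamma)\big)d_{\rm eff}(\gamma)+\min\{ea\,d_{\rm eff}(\gamma),\ (2+\log a)\,d_{\rm eff}(\gamma/a)\}$.
3. If $\lambda_j\le\gamma(d_0/j)^\beta$ with $\beta>1$, then $d_{\rm vol}(\gamma/a)=O_\beta(d_0a^{1/\beta})$.
4. If $\lambda_j\le B\exp(-cj^{1/\alpha})$ with $c>0$ and $\alpha\ge1$, then $d_{\rm vol}(\mu)=O_{c,\alpha}(\log^\alpha(e+B/\mu))$.

*Proof.* (1) By concavity, $\log\frac{1+e^sx}{1+x}\ge\frac{sx}{1+x}$, which gives the first inequality. Letting $s\to\infty$ gives the second. The third follows from $\log(1+ax)\le a\log(1+x)$.

(2) Taking $s=1$,
$$d_{\rm vol}(\gamma/a)\le\log\det(I+K/\gamma)+\int_{\gamma/(ea)}^{\gamma}d_{\rm eff}(\lambda)\,\frac{d\lambda}\lambda .$$
As in [CLV17b], bound the first term using $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. In the integral, use $d_{\rm eff}(\lambda)\le\max\{1,\lambda'/\lambda\}\,d_{\rm eff}(\lambda')$ with $\lambda'=\gamma$ or $\lambda'=\gamma/a$.

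(3) With $s=1$, the log-determinant is at most $\int_0^\infty\log(1+ea(d_0/x)^\beta)\,dx=O_\beta(d_0a^{1/\beta})$.

(4) Take $s=\log(e+B/\mu)$. The $j$-th term of the log-determinant is at most $\log(1+\exp(2s-cj^{1/\alpha}))$. The $O(s^\alpha)$ terms with $cj^{1/\alpha}\le4s$ are each $O(s)$. The others are at most $\exp(-cj^{1/\alpha}/2)$, which is summable. ∎

## 6. Sampling residuals sequentially

CREAK keeps two sets of points.

The **basis** $\mathcal J$ accepts a sample with probability proportional to its squared distance from the current span. This is adaptive sampling [DV06], whose online form has been studied for Frobenius error [BLVZ19, BDM+20]. We accumulate the covariance of the projected samples, as kernel recursive least squares does with a deterministic acceptance rule [EMM04].

The **correction set** $\mathcal C$ estimates the cross terms that projection loses. Its points are dropped as their leverage falls, as in SQUEAK. Combining an exact low-rank part with a random estimate of the remainder is the control variate idea also found in Hutch++ [MMMW21].

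Let $\Pi_t$ be the orthogonal projector on $\operatorname{span}\{\phi_j:j\in\mathcal J_t\}$.

> **CREAK.** Input: $\gamma$, a threshold $\mu$, and optionally an oversampling parameter $q$.
>
> Start with $\mathcal J_0=\mathcal C_0=\emptyset$ and $G_0=0$. For $t=1,\dots,n$:
>
> 1. Add $t$ to the basis with probability $\pi_t=\min\{1,\|(I-\Pi_{t-1})\phi_t\|^2/\mu\}$.
> 2. Set $h_t=\Pi_t\phi_t$, $\ r_t=\phi_t-h_t$, and $G_t=G_{t-1}+h_th_t^\top$.
> 3. *(Correction, if $q$ is given.)* Draw an independent $u_t\sim\mathcal U(0,1)$. For $i\in\mathcal C_{t-1}\cup\{t\}$, compute
> $$p_{t,i}=\min\{1,\ \|r_i\|^2/\mu+q\,h_i^\top(G_t+\gamma I)^{-1}h_i\},$$
> and put $i$ in $\mathcal C_t$ if $u_i<p_{t,i}$.
>
> The dictionary at time $t$ is $\mathcal I_t=\mathcal J_t\cup\mathcal C_t$, with
> $$\tilde A_t=G_t+\sum_{i\in\mathcal C_t}\frac{r_ih_i^\top+h_ir_i^\top}{p_{t,i}}.$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. In each setting below, with probability at least $1-\delta$, for all $t\in[n]$, the dictionary is $\varepsilon$-accurate and obeys the stated size bound.

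**(a)** Without correction, and with $\mu=\varepsilon^2\gamma/(36L)$,
$$|\mathcal I_t|\le d_{\rm vol}(\mu)_t+L.$$

**(b)** With any $q\ge L$, $\ \kappa=\varepsilon^{-2}\big(1+\sqrt{L^3/q}\big)+q$, and $\mu=\gamma/(C_0\kappa)$,
$$|\mathcal I_t|\lesssim d_{\rm vol}(\gamma/\kappa)_t+q\,d_{\rm eff}(\gamma)_t+L.$$

If at most $m$ points are stored, the algorithm uses $O(m^2)$ further words. Each step takes $O(m)$ kernel evaluations and $O(m^2)$ arithmetic operations.

**Corollary 1.** CREAK achieves the following sizes. In items 1 and 2 we assume $\|K\|/\gamma\le n^{O(1)}$, which holds for every bounded kernel under the hypothesis $\gamma>1$ of [CLV17a].

1. For any spectrum, $O(d_{\rm vol}(\varepsilon^2\gamma)+dL^3)$, which is $O(d_{\rm eff}(\varepsilon^2\gamma)\log(e/\varepsilon)+dL^3)$.
2. For any spectrum, $O(d(\varepsilon^{-2}+L\varepsilon^{-4/3}))$. This is $O(d/\varepsilon^2)$ when $\varepsilon\le L^{-3/2}$.
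3. If $\lambda_j\le\gamma(d_0/j)^\beta$ with $d_0\ge1$ and $\beta>1$, each of $O_\beta(d_0(\varepsilon^{-2/\beta}+L^3))$ and $O_\beta(d_0(L/\varepsilon^2)^{1/\beta}+L)$.
4. If $\lambda_j\le B\exp(-cj^{1/\alpha})$, then $O_{c,\alpha}\big(\log^\alpha(e+BL/(\varepsilon^2\gamma))+L\big)$.

*Proof.* For item 1 take $q=L^3$, so that $\kappa\le3\max\{\varepsilon^{-2},L^3\}$. For item 2 take $q=L\varepsilon^{-4/3}$, so that $\kappa=\varepsilon^{-2}+2q$. For item 3 use (b) with $q=L^3$, or use (a). For item 4 use (a). In each case apply Lemma 2. ∎

- The guarantee holds at all times, and the spectrum need not be known.
- Item 2 is never larger than SQUEAK's bound, up to a constant.
- The basis alone gives an ordinary Nyström approximation $\tilde K_t=\Phi_t^\top\Pi_t\Phi_t$. Since $(I-\Pi_t)\phi_i=(I-\Pi_t)r_i$ for $i\le t$, Lemma 3 below yields $\tilde K_t\preceq K_t\preceq\tilde K_t+4L\mu I$.

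## 7. Proof of Theorem 1

Let $R_t=[r_1,\dots,r_t]$. We have to control the size of the basis, the norm of $R_t$, and the sampling error of the correction.

### The basis

**Lemma 3.** With probability at least $1-3\delta/4$, for all $t\in[n]$,

$$\text{(i) }\|R_t\|^2\le4L\mu,\qquad\text{(ii) }|\mathcal J_t|\le d_{\rm vol}(\mu)_t+L,\qquad\text{(iii) }\sum_{i\le t}\frac{\|r_i\|^2}\mu\le2(|\mathcal J_t|+L).$$

*Proof.* Put $c=1-1/e$. We show that each claim fails with probability at most $\delta/4$.

(i) Let $w_t$ be the unit vector along $(I-\Pi_{t-1})\phi_t$, or zero if that vector vanishes. Given the past, $Y_t=\Pi_t-\Pi_{t-1}$ equals $w_tw_t^\top$ with probability $\pi_t$ and is zero otherwise. Its conditional mean is $\bar Y_t=\pi_tw_tw_t^\top$.

If $t$ is accepted, then $r_t=0$. If it is rejected, then $\pi_t<1$ and $r_tr_t^\top=\mu\bar Y_t$. Hence, for every $t$,
$$R_tR_t^\top\preceq\mu\sum_{i\le n}\bar Y_i .$$

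We have $\log\mathbb E[e^{-Y_t}\mid\text{past}]=\log(I-c\bar Y_t)\preceq-c\bar Y_t$. Applying Lieb's inequality and the monotonicity of the trace exponential at each step gives
$$\mathbb E\operatorname{tr}\exp\Big(c\sum_{i\le n}\bar Y_i-\sum_{i\le n}Y_i\Big)\le n.$$
The second sum is $\Pi_n\preceq I$. By Markov's inequality, $c\|\sum\bar Y_i\|\le1+L$ except with probability $ne^{-L}=\delta/4$. Finally, $(1+L)/c\le4L$.

(ii) We count with determinants, as in [DV06] and in recent analyses of randomly pivoted Cholesky [Epp26, DG26]. Fix $S=\{i_1<\dots<i_m\}\subseteq[t]$. The probability that these are the first $m$ accepted indices is at most
$$\prod_{k=1}^m\frac{\operatorname{dist}(\phi_{i_k},\operatorname{span}\{\phi_{i_1},\dots,\phi_{i_{k-1}}\})^2}\mu=\frac{\det K_{S,S}}{\mu^m}.$$
Since $\det(I+zK_t)=\sum_{S\subseteq[t]}z^{|S|}\det K_{S,S}$, for every $s\ge1$,
$$\mathbb P(|\mathcal J_t|\ge m)\le e^{-sm}\det(I+e^sK_t/\mu).$$
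Take $m=\lceil d_{\rm vol}(\mu)_t+L\rceil$ and let $s$ run along a minimizing sequence in Definition 2. The probability is then at most $e^{-L}=\delta/(4n)$. Take a union bound over $t$.

(iii) The scalar form of the computation in (i) gives $\mathbb E\exp(c\sum_{i\le t}\pi_i-|\mathcal J_t|)\le1$. So $c\sum_{i\le t}\pi_i\le|\mathcal J_t|+L$ except with probability $e^{-L}$. Use $\|r_i\|^2/\mu\le\pi_i$ and a union bound over $t$. ∎

### The correction

Bernstein's inequality applied directly to the correction would lose a factor $\sqrt L$, and the correction would gain nothing. However, one of its two variance matrices is much smaller than the other. The next lemma uses this to remove the logarithm from the leading term. It is in the spirit of the inequalities of [BBvH23], but has an elementary proof.

**Lemma 4.** Let $t\le n$ and $q\ge L$. Let $v_i,b_i\in\mathbb R^n$, for $i\in[t]$, satisfy
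$$\sum v_iv_i^\top\preceq I,\qquad\sum b_ib_i^\top\preceq4LI.$$
Let $z_i$ be independent Bernoulli variables with means $p_i=\min\{1,\|b_i\|^2+q\|v_i\|^2\}>0$. Put $\eta_i=z_i/p_i-1$ and $X=\sum\eta_ib_iv_i^\top$. With probability at least $1-e^{-2L}$,
$$\|X\|^2\le C_1\big(1+\sqrt{L^3/q}\big),$$
where $C_1$ is an absolute constant.

*Proof.* Discard the indices with $p_i=1$, for which $\eta_i=0$. The others satisfy
$$|\eta_i|\le\frac1{p_i},\quad\mathbb E\eta_i^2\le\frac1{p_i},\quad\|b_i\|^2\le p_i,\quad\|v_i\|^2\le\frac{p_i}q,\quad|\eta_i|\,\|b_i\|\,\|v_i\|\le\frac1{\sqrt q}.$$
For a fixed set $S$ of indices, write $X_S=\sum_{i\in S}\eta_ib_iv_i^\top$.

*Step 1: a crude bound.* The summands of $X_S$ have norm at most $1/\sqrt q$. The two variance matrices are bounded by
$$\sum\frac{\|b_i\|^2}{p_i}v_iv_i^\top\preceq I,\qquad\sum\frac{\|v_i\|^2}{p_i}b_ib_i^\top\preceq\frac{4L}qI.$$
By (2) and $q\ge L$,
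$$\|X_S\|\lesssim\sqrt L.\tag{3}$$

*Step 2: fixed directions.* For each $j$, let $y_j=X_S^\top b_j=\sum_{i\in S}\eta_i(b_i^\top b_j)v_i$. The summands have norm at most $\|b_j\|/\sqrt q$. Their expected squared norms sum to at most $\frac1q\sum_i(b_i^\top b_j)^2\le4L\|b_j\|^2/q$. By (2),
$$\|y_j\|\lesssim\|b_j\|\,L/\sqrt q.\tag{4}$$

*Step 3: products of disjoint parts.* Condition on values of $(\eta_i)_{i\in S}$ for which (3) holds and (4) holds for all $j$. Then
$$X_S^\top X_{S^c}=\sum_{j\notin S}\eta_jy_jv_j^\top$$
is a sum of independent centered matrices, each of norm $O(L/q)$. By (4) and (3) respectively,
$$\Big\|\sum_j\frac{\|y_j\|^2}{p_j}v_jv_j^\top\Big\|\lesssim\frac{L^2}q,\qquad\Big\|\sum_j\frac{\|v_j\|^2}{p_j}y_jy_j^\top\Big\|\le\frac1q\Big\|X_S^\top\Big(\sum_jb_jb_j^\top\Big)X_S\Big\|\lesssim\frac{L^2}q.$$
Hence (2) gives
$$\|X_S^\top X_{S^c}\|\lesssim\sqrt{L^3/q}+L^2/q\lesssim\sqrt{L^3/q}.\tag{5}$$

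*Step 4: the diagonal.* Let $D=\sum\eta_i^2\|b_i\|^2v_iv_i^\top$. Its summands are positive semidefinite with norm at most $1/q$, and $\mathbb ED\preceq I$. After centering, (2) applies with $B=\sigma^2=1/q$. This gives $\|D\|\lesssim1$.

*Step 5: decoupling.* Give the indices distinct labels $\xi_i\in\mathbb F_2^k$, where $2^k\le2n$. For $w\in\mathbb F_2^k$, let $S_w=\{i:\langle w,\xi_i\rangle=1\}$. Exactly half of these sets separate any given pair of distinct indices. Therefore
$$X^\top X=D+\frac2{2^k}\sum_w\big(X_{S_w}^\top X_{S_w^c}+X_{S_w^c}^\top X_{S_w}\big).$$
Apply (5) to each $S_w$. In total we have used (2) at most $2n(n+2)+1\le e^{2L}$ times, each time with failure probability at most $e^{-4L}$. ∎

### Assembling the proof

Condition on an outcome of the basis for which Lemma 3 holds. This fixes every $h_i$, $r_i$, $G_t$ and $p_{t,i}$. The basis never consults the $u_i$, so they remain independent and uniform.

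**Part (a).** Lemma 3(i) gives $\|R_t\|^2\le\varepsilon^2\gamma/9$. Apply Lemma 1 with $H=[h_1,\dots,h_t]$ and $\theta=\varepsilon/3$. The size bound is Lemma 3(ii).

**Part (b), accuracy.** The AM–GM inequality and $q\ge L$ give $\kappa\ge2L/\varepsilon$. Thus $\|R_t\|^2/\gamma\le2\varepsilon/C_0$. For $C_0\ge50$, Lemma 1 with $\theta=1/5$ yields
$$\tfrac12(A_t+\gamma I)\preceq G_t+\gamma I\preceq\tfrac32(A_t+\gamma I).\tag{6}$$

Since $G_t$ increases with $t$, the probability $p_{t,i}$ is nonincreasing in $t$. Hence $\mathcal C_t=\{i\le t:u_i<p_{t,i}\}$, and for fixed $t$ the memberships are independent.

Fix $t$ and apply Lemma 4 with
$$v_i=(G_t+\gamma I)^{-1/2}h_i,\qquad b_i=r_i/\sqrt\mu .$$
Its hypotheses hold by the definition of $G_t$ and by Lemma 3(i). Expanding $\phi_i=h_i+r_i$ gives
$$\tilde A_t-A_t=E+E^\top-R_tR_t^\top,\qquad E=\sum_{i\le t}\eta_ir_ih_i^\top=\sqrt\mu\,X(G_t+\gamma I)^{1/2}.$$
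By (6) and $\|N_t\|\le\gamma^{-1/2}$, except with probability $e^{-2L}$,
$$\|N_t(\tilde A_t-A_t)N_t\|\le\sqrt{6\mu/\gamma}\,\|X\|+\frac{2\varepsilon}{C_0}\le\varepsilon\Big(\sqrt{6C_1/C_0}+\frac2{C_0}\Big).$$
This is at most $\varepsilon$ for $C_0=\max\{50,24C_1\}$.

**Part (b), size.** By (6) and $h_i=\phi_i-r_i$,
$$\sum\|v_i\|^2\le2\sum\|N_th_i\|^2\le4d_{\rm eff}(\gamma)_t+\frac{4\mu}\gamma\sum\|b_i\|^2.$$
Since $4q\mu\le\gamma$, Lemma 3(ii) and (iii) give
$$M:=\mathbb E|\mathcal C_t|\le2\sum\|b_i\|^2+4q\,d_{\rm eff}(\gamma)_t\le4d_{\rm vol}(\mu)_t+8L+4q\,d_{\rm eff}(\gamma)_t.$$
By independence, $\mathbb Ee^{|\mathcal C_t|}\le e^{(e-1)M}$. So $|\mathcal C_t|\le2M+2L$ except with probability $e^{-2L}$. Lemma 2 gives $d_{\rm vol}(\mu)_t\le C_0\,d_{\rm vol}(\gamma/\kappa)_t$, and the size bound follows.

**Union bound.** The total failure probability is at most $3\delta/4+2ne^{-2L}\le\delta$.

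**Cost.** Maintain the Cholesky factor of $K_{\mathcal J,\mathcal J}$. One triangular solve gives the distance of $\phi_t$ from the current span and the coordinates of its projection in the Gram–Schmidt basis. When the basis grows, old coordinate vectors are padded with a zero.

Maintain $G_t$ and $(G_t+\gamma I)^{-1}$ in these coordinates by rank-one updates. For each $i\in\mathcal C_t$, keep $u_i$, $\|r_i\|^2$, the coordinates of $h_i$, and the score $h_i^\top(G_t+\gamma I)^{-1}h_i$. The Sherman–Morrison formula updates each score with one inner product. A step therefore costs $O(m^2)$. This data determines $W$, which can be written out on request in $O(m^3)$ time. ∎

## 8. Can the dictionary be smaller?

The following bound applies to every algorithm, including those with unlimited access to the data.

**Theorem 2.** Let $\varepsilon\le1/4$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ with $\lambda_1\ge\gamma$. There is a dataset of at most $2r$ points, whose kernel matrix has exactly these nonzero eigenvalues, on which every $\varepsilon$-accurate dictionary has at least $d_{\rm eff}(\varepsilon^2\gamma)/10$ points.

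*Proof.* Let $m=\lceil d_{\rm eff}(\varepsilon^2\gamma)/10\rceil-1$. We rule out dictionaries with at most $m$ points. The empty dictionary has error $\lambda_1/(\lambda_1+\gamma)\ge1/2$, so assume $m\ge1$. Then $r>10m$.

*Construction.* Split $2,\dots,r$ into consecutive blocks of $2m$ indices, with fewer than $2m$ left over. For block $b$, let $E_b$ have the corresponding coordinate vectors as columns, and let $\Lambda_b$ be the diagonal matrix of its eigenvalues. The smallest of these is $\nu_b=\lambda_{2mb+1}$. Put $Z=\sum_b\nu_b$. Since $\lambda_j\le\nu_b$ for $2mb<j\le2m(b+1)$,
$$\sum_{j>2m}\lambda_j\le2mZ.\tag{7}$$

Let $Q\in\mathbb R^{2m\times(2m+1)}$ have orthonormal rows, all orthogonal to the all-ones vector $\mathbf 1$. The dataset consists of the columns of the matrices
$$F_b=\sqrt{\lambda_1}\,c_b\,e_1\mathbf 1^\top+E_b\Lambda_b^{1/2}Q,\qquad c_b^2=\frac{\nu_b}{(2m+1)Z},$$
together with $\sqrt{\lambda_j}e_j$ for each leftover index $j$. Its covariance is $A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

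*A direction the dictionary misses.* Suppose the dictionary uses $m_b$ columns of $F_b$, where $\sum m_b\le m$. Let $g_b\in\mathbb R^{2m+1}$ equal $-1$ on those columns and $m_b/(2m+1-m_b)$ elsewhere. Then $g_b\perp\mathbf 1$ and $\|g_b\|^2\le2m_b$. Define
$$x=\frac{e_1}{\sqrt{\lambda_1}}+\sum_bc_bE_b\Lambda_b^{-1/2}Qg_b.$$
The vector $F_b^\top x=c_b(\mathbf 1+g_b)$ vanishes on the chosen columns, and $x$ is orthogonal to the leftover points. Hence $\tilde Ax=0$ for every choice of $W$. Moreover,
$$e_1^\top Ax=\sqrt{\lambda_1},\qquad x^\top Ax\le2,\qquad\|x\|^2\le\frac1{\lambda_1}+\frac1Z.$$

If the dictionary is $\varepsilon$-accurate, then
$$\lambda_1=\big(e_1^\top(A-\tilde A)x\big)^2\le\varepsilon^2(\lambda_1+\gamma)\,x^\top(A+\gamma I)x\le2\varepsilon^2\lambda_1\Big(3+\frac\gamma Z\Big).$$
As $\varepsilon\le1/4$, this forces $Z\le4\varepsilon^2\gamma$. By (7), $d_{\rm eff}(\varepsilon^2\gamma)\le2m+8m$, contradicting the choice of $m$. ∎

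For sufficiently long spectra, this matches Corollary 1 up to constants in the following cases.

- For $\lambda_j=\gamma(d_0/j)^\beta$, the optimal size is $\Theta_\beta(d_0\varepsilon^{-2/\beta})$ once $\varepsilon\le L^{-3\beta/2}$.
- For $\lambda_j=B\exp(-cj^{1/\alpha})$, it is $\Theta_{c,\alpha}(\log^\alpha(B/(\varepsilon^2\gamma)))$ once $B/(\varepsilon^2\gamma)\ge(n/\delta)^{\Omega(1)}$.

Diagonal weights cannot benefit from spectral decay in this way. The obstruction is the standard complete-graph example (see [BSS12]).

**Proposition 1.** Let $\varepsilon\le1/4$, and take any spectrum with $\lambda_k\ge\gamma$. On some dataset with this spectrum, every $\varepsilon$-accurate dictionary with diagonal $W$ has at least $\min\{k^2/8,\ k/(128\varepsilon^2)\}$ points.

*Proof.* The vectors $(e_i-e_j)/\sqrt{k+1}$, for $1\le i<j\le k+1$, have covariance $\Pi=I-\mathbf{11}^\top/(k+1)$. Map them linearly so that their covariance becomes $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and add one orthogonal point for each remaining eigenvalue.

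On the top eigenspace, $A+\gamma I\preceq2A$. An accurate diagonal dictionary using $m$ of the edge vectors thus gives an $m$-edge Laplacian $M$ with $\|M-\Pi\|\le2\varepsilon$. So $\operatorname{tr}M\ge k/2$ and $\|M-\Pi\|_F\le2\varepsilon\sqrt k$.

The off-diagonal entries of $M$ occupy $2m$ positions and sum to $-\operatorname{tr}M$. Cauchy–Schwarz on these positions gives $k/2-2m/(k+1)\le2\varepsilon\sqrt{2mk}$. If $m\le k^2/8$, the left side is at least $k/4$, and the claim follows. ∎

## 9. Distributed dictionaries

CREAK is sequential. DISQUEAK [CLV17a] instead combines summaries along an arbitrary merge tree. For that setting we add projection to the classical merge-and-reduce scheme.

Let $\ell=\lfloor\log_2n\rfloor+1$, and define
$$T_k(A)=\frac1k\sum_{j>k}\lambda_j(A)=\frac1k\min_Q\operatorname{tr}((I-Q)A),$$
where $Q$ ranges over orthogonal projectors of rank at most $k$. The second form shows that $T_k(A_1)+T_k(A_2)\le T_k(A_1+A_2)$. Tail bounds of this kind also underlie the mergeability of Frequent Directions [GLPW16].

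We use the following result of [CNW16]. Given $V=[v_1,v_2,\dots]$, $k\ge1$ and $\eta\in(0,1/2)$, a deterministic polynomial-time algorithm finds weights $s_i\ge0$, of which $O(k/\eta^2)$ are nonzero, such that
$$\Big\|\sum s_iv_iv_i^\top-VV^\top\Big\|\le\eta\big(\|V\|^2+\|V\|_F^2/k\big).$$
It yields a projection-cost-preserving reduction, of the type studied in [CMM17].

**Lemma 5 (Reduce).** Given $S=\sum\psi_i\psi_i^\top$, an integer $k\ge1$ and $\eta\in(0,1)$, one can compute a nonnegative reweighting $S'$ with $O(k/\eta^2)$ terms such that
$$S'\succeq(1-\eta)S-\eta T_k(S)I,\qquad\operatorname{tr}((I-Q)S')\le(1+5\eta)\operatorname{tr}((I-Q)S)$$
for every orthogonal projector $Q$ of rank at most $k$.

*Proof.* Let $T=T_k(S)$, and let $U$ project on the top $k$ eigenvectors of $S$. Apply [CNW16] with accuracy $\eta/5$ to the vectors
$$v_i=\big((S+TI)^{-1/2}\psi_i,\ \|(I-U)\psi_i\|/\sqrt{kT}\big).$$
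If $T=0$, use the pseudoinverse and omit the last coordinate. Here $\|V\|^2\le2$ and $\|V\|_F^2\le2k+1$. With $\Delta=S'-S$, the two diagonal blocks give
$$\pm\Delta\preceq\eta(S+TI),\qquad|\operatorname{tr}((I-U)\Delta)|\le\eta kT.$$

Let $P$ project on the sum of the ranges of $U$ and $Q$, and let $c=\operatorname{tr}((I-Q)S)\ge kT$. Write
$$I-Q=(I-U)+(P-Q)-(P-U).$$
The projectors $P-Q\preceq I-Q$ and $P-U\preceq I-U$ have rank at most $k$. The three terms therefore contribute at most $\eta c$, $2\eta c$ and $2\eta c$ to $\operatorname{tr}((I-Q)\Delta)$. ∎

> **Merge-and-Project.** Input: integers $1\le k'\le k$. Set $\eta=1/(10\ell)$.
>
> - A *block* of level $j$ stands for $2^j$ samples. It stores a diagonally weighted sum $S$ of some of them, and an operator $G$ on the range of $S$. At level $0$, $S=G=\phi\phi^\top$.
> - To *join* two blocks of equal level, set $S=\mathrm{Reduce}(S_1+S_2,k,\eta)$ and $G=\Pi(G_1+G_2)\Pi$, where $\Pi$ projects on the range of $S$.
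> - A *summary* holds at most one block per level. Two summaries are merged as in binary addition, with joins as carries.
> - To *report*, sum the blocks to get $\bar S$ and $\bar G$. Compute $S'=\mathrm{Reduce}(\bar S,k',1/10)$, and output its points with $\tilde A=\Pi'\bar G\Pi'$, where $\Pi'$ projects on the range of $S'$.

Every operation can be carried out from the Gram matrix of the stored points, in time polynomial in $k\ell$.

**Theorem 3.** Let $\mu=\varepsilon^2\gamma/9$, and suppose $k'\ge2d_{\rm eff}(\mu)$ and $k\ge\max\{k',2d_{\rm eff}(\mu/\ell)\}$. At every node of every merge tree, the summary holds $O(k\ell^3)$ points. The reported dictionary has $O(k')$ points and is $\varepsilon$-accurate for the data below that node.

*Proof.* The size bounds follow from Lemma 5. Consider a block of level $j<\ell$, with features $\Phi$ and covariance $A$. Then $G=HH^\top$, where $H=\phi$ at level $0$ and $H=\Pi[H_1,H_2]$ after a join. We prove by induction that, for every projector $Q$ of rank at most $k$,

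$$\operatorname{tr}((I-Q)S)\le(1+5\eta)^j\operatorname{tr}((I-Q)A),\tag{8}$$
$$S\succeq(1-\eta)^jA-2j\eta\,T_k(A)I,\tag{9}$$
$$\|\Phi-H\|^2\le j\,T_k(A)/4.\tag{10}$$

All three hold at level $0$. Inequality (8) follows from Lemma 5. Since $(1+5\eta)^\ell\le2$, inequality (8) for the two children gives $T_k(S_1+S_2)\le2T_k(A)$. Lemma 5 and the superadditivity of $T_k$ then give (9).

In particular, $S\succeq0.9A-0.2T_k(A)I$. Testing this on the kernel of $S$ gives $\|(I-\Pi)\Phi\|^2\le T_k(A)/4$. The two terms of
$$\Phi-H=(I-\Pi)\Phi+\Pi[\Phi_1-H_1,\ \Phi_2-H_2]$$
have orthogonal ranges. So
$$\|\Phi-H\|^2\le T_k(A)/4+\|\Phi_1-H_1\|^2+\|\Phi_2-H_2\|^2,$$
and (10) follows by superadditivity.

Now let $\Phi$ and $A$ refer to all the data below a node, and let $\bar H$ concatenate the matrices $H$ of its blocks. Summing (8)–(10) over the blocks gives
$$T_{k'}(\bar S)\le2T_{k'}(A),\qquad\bar S\succeq0.9A-0.2T_k(A)I,\qquad\|\Phi-\bar H\|^2\le\ell\,T_k(A)/4.$$
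Lemma 5 and $T_k\le T_{k'}$ yield $S'\succeq0.8A-0.4T_{k'}(A)I$. By the same orthogonal decomposition,
$$\|\Phi-\Pi'\bar H\|^2\le T_{k'}(A)/2+\ell\,T_k(A)/4.\tag{11}$$

Finally, $k\ge2d_{\rm eff}(\lambda)$ implies $T_k(A)\le\lambda$. Indeed, the node's effective dimension is at most that of the full dataset, so at most $k$ eigenvalues reach $\lambda$. Each of the others satisfies $\lambda_j\le2\lambda\cdot\lambda_j/(\lambda_j+\lambda)$. The right side of (11) is thus at most $\mu$, and Lemma 1 applies with $\theta=\varepsilon/3$. ∎

- With the smallest admissible $k'$, the output has $O(1+d_{\rm eff}(\varepsilon^2\gamma))$ points. This matches Theorem 2 for every spectrum it covers.
- A balanced tree needs $O(\log n)$ rounds of merging, and each sample is read once.
- Unlike DISQUEAK, the algorithm needs upper bounds on the effective dimensions. Its working memory improves on DISQUEAK's only when spectral decay outweighs the polylogarithmic overhead.

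## 10. Comparison

All methods below achieve (1). Constants are omitted, $d_\varepsilon=\max\{1,d_{\rm eff}(\varepsilon^2\gamma)\}$, and $\|K\|/\gamma\le n^{O(1)}$.

| Method | Data access | Points in the dictionary | For decay $j^{-\beta}$ |
|---|---|---|---|
| SQUEAK, DISQUEAK [CLV17a] | one pass, mergeable | $dL/\varepsilon^2$ | $dL/\varepsilon^2$ |
| Barrier method [CNW16] | offline | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| [MM17], then projection | several passes | $d_\varepsilon\log(d_\varepsilon/\delta)$ | $d\varepsilon^{-2/\beta}\log(d_\varepsilon/\delta)$ |
| **CREAK**, no correction | one pass | $d_{\rm vol}(\varepsilon^2\gamma/L)+L$ | $d(L/\varepsilon^2)^{1/\beta}+L$ |
| **CREAK**, $q=L^3$ | one pass | $d_{\rm vol}(\varepsilon^2\gamma)+dL^3$ | $d(\varepsilon^{-2/\beta}+L^3)$ |
| **Merge-and-Project** | one pass, mergeable | $d_\varepsilon$ | $d\varepsilon^{-2/\beta}$ |
| **Lower bound** | any | $d_\varepsilon$ | $d\varepsilon^{-2/\beta}$ |

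For CREAK, the count includes every point in memory. Merge-and-Project holds polylogarithmically more points than it reports.

## 11. Conclusions

The number of points needed for guarantee (1) is governed by $d_{\rm eff}(\varepsilon^2\gamma)$, which can be far smaller than $d_{\rm eff}(\gamma)/\varepsilon^2$. At high accuracy, a single pass attains this memory up to a constant for polynomial and exponential spectra. A deterministic mergeable summary attains it as an output size for all spectra.

**Future work.** Three gaps remain.

- For general spectra, CREAK's bound exceeds the lower bound by a factor $\log(e/\varepsilon)$ and an additive $dL^3$.
- Its basis never shrinks, so its size can depend on $\log(\|K\|/\gamma)$, which SQUEAK avoids.
- We do not know whether a mergeable summary can match CREAK's working memory.
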